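\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title[When are the processes of $r$th largest Markov?]
{When Are the Processes of $r$th Largest Markov?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bX^{(r)}$ be the path of the running $r$th largest value of an iid sequence with distribution function $F$. Buchmann, Maller and Resnick stated two identities in law for these paths and deduced that they form a Markov chain in $r$. We give a short proof, based on the observation that resampling the values which miss the current top $r$ produces another iid sequence with the same top $r$ paths. This proves the first identity for every $F$. It proves the second identity and the Markov property whenever $F$ has no atom strictly between its endpoints. These two assertions were originally stated without that condition, but we show that they are false for every $F$ which violates it. For arbitrary $F$, the paths become Markov once the times of entry into the top $r$ are added to the state. The same method gives the Markov property in continuous time when the underlying Poisson process has an atomless mark measure.
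\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be iid with distribution function $F$, and let $X_n^{(r)}$ be the $r$th largest of the first $n$ observations. For a fixed $n\ge3$, Arnold, Becker, Gather and Zahedi \cite{ABGZ} showed that the order statistics form a Markov chain exactly when
\begin{equation}\label{C}
\text{$F$ has no atom $a$ with $F(a-)>0$ and $F(a)<1$.}
\end{equation}
Every continuous $F$ qualifies. Buchmann, Maller and Resnick \cite{BMR} let $n$ vary and took the entire path $\bX^{(r)}=(X^{(r)}_n)_{n\ge1}$ as the state at step $r$. Their main result, \cite[Theorem 2.1]{BMR}, consists of two identities in law and the resulting Markov property of $\bX^{(1)},\bX^{(2)},\dots$, with its transition law.

Section \ref{sec:markov} gives a short proof. The argument in \cite{BMR} treats the two sides of the first identity as $(r+1)$-dimensional Markov chains in $n$ and computes both transition kernels, splitting according to the rank of the new observation. We observe that the two sides are one and the same function applied to two sequences, the original and a resampled one. It is then enough to see that the resampled sequence is iid, which is a one-line calculation in one dimension. We also replace the inductive proof of the underlying recursion by a count of exceedances.

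The statement in \cite{BMR} places no condition on $F$, and in that generality it needs correction. We prove the first identity for all $F$, and the rest under \eqref{C}. Section \ref{sec:atoms} shows that the rest is false whenever \eqref{C} fails, so each assertion is proved for exactly those $F$ for which it holds. That section also gives a form of the Markov property valid for all $F$. Section \ref{sec:cont} applies the method to the continuous time question raised in \cite[Section 5]{BMR}, for atomless mark measures. Section \ref{sec:markov} uses nothing from the later sections.

We end the introduction with credits and related work. The recursion \eqref{rec} and the sequences $\widehat\bX$ and $\widetilde\bX$ are taken from \cite{BMR}, and the calculation \eqref{law} rests on the same elementary identity as their (2.13). The principle that what an exploration has not revealed may be resampled is familiar from the theory of stopping sets; see \cite[Appendix A]{LPY}. The idea of restoring the Markov property by recording information on ties appears, for a fixed sample size, in \cite{Ru} and \cite{CT}. For the different question of the Markov property in time at a fixed rank, see \cite{Gn} and \cite{La}. All our references to the text of \cite{BMR} are to its arXiv version.

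\section{The Markov Property in Discrete Time}\label{sec:markov}

\subsection{Notation and a recursion}\label{sec:not}
For a real sequence $\bx=(x_n)_{n\ge1}$ and integers $r\ge1$, $n\ge0$, let $x_n^{(r)}$ be the $r$th largest of $x_1,\dots,x_n$, counted with multiplicity, with $x_n^{(r)}=-\infty$ if $n<r$. Put $\bx^{(r)}=(x_n^{(r)})_{n\ge1}$. We write $\bigvee\by$ for the sequence of partial maxima of a sequence $\by$. Sequence spaces carry the product $\sigma$-field.

Call $(x_n^{(1)},\dots,x_n^{(r)})$ the \emph{top list} at time $n$. If $x_n\le x_{n-1}^{(r)}$, the list does not change at time $n$. Otherwise $x_n$ is inserted ahead of the first entry smaller than it, and the last entry is dropped. In that case the list does change, and the first coordinate to change takes the value $x_n$.

\begin{proposition}\label{prop:rec}
For $r,n\ge1$,
\begin{equation}\label{rec}
x_n^{(r+1)}=\max_{1\le j\le n}\bigl(x_{j-1}^{(r)}\wedge x_j\bigr).
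\end{equation}
\end{proposition}

\begin{proof}
The right side exceeds a real number $t$ iff some $x_j>t$ with $j\le n$ is preceded by at least $r$ terms exceeding $t$. This says that at least $r+1$ of $x_1,\dots,x_n$ exceed $t$, that is, $x_n^{(r+1)}>t$.
\end{proof}

\subsection{Resampling an iid sequence}
Let $\bX=(X_n)$ be iid with distribution function $F$, and let $\bU=(U_n)$ be an independent sequence of iid uniform variables on $(0,1)$. If $F(m)>0$, let $F^\leftarrow(\cdot\,|\,m)$ be the left-continuous inverse of the conditional distribution function $t\mapsto F(t\wedge m)/F(m)$. If $F(m)=0$, in particular if $m=-\infty$, set $F^\leftarrow(\cdot\,|\,m)=m$.

Fix $r\ge1$ and put
\[
m_n=X_{n-1}^{(r)},\qquad V_n=F^\leftarrow(U_n\,|\,m_n),
\]
so that $V_n\le m_n$. Define sequences $\widehat\bX$ and $\widetilde\bX$ by
\begin{equation}\label{defs}
\widehat X_n=\begin{cases}X_n,&X_n>m_n,\\ V_n,&X_n\le m_n,\end{cases}
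\qquad\quad
\widetilde X_n=\begin{cases}m_n,&X_n^{(r)}>m_n,\\ V_n,&X_n^{(r)}=m_n.\end{cases}
\end{equation}
By the updating rule for the top list, $\widehat\bX$ is a function of $\bX^{(1)},\dots,\bX^{(r)}$ and $\bU$. The sequence $\widetilde\bX$ is a function of $\bX^{(r)}$ and $\bU$ alone, and $\widetilde X_n=-\infty$ for $n\le r$.

\begin{remark}
These are the sequences $\widehat\bX_{(r+1)}$ and $\widetilde\bX_{(r+1)}$ of \cite{BMR}. Our convention for $F(m)=0$ affects them only on a null set. We take $\widehat\bX$ in the form used in the proof there, equations (2.10) and (2.12). The earlier display in \cite[Section 2.2]{BMR} contains a slip: read literally, it gives $\widehat X_2=0$ whenever $r\ge3$.
\end{remark}

\subsection{The two identities and the transition law}

\begin{theorem}\label{main}
\textup{(i)} For every $F$ and every $r\ge1$,
\begin{equation}\label{id1}
(\bX,\bX^{(1)},\dots,\bX^{(r)})\eqd(\widehat\bX,\bX^{(1)},\dots,\bX^{(r)}).
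\end{equation}
\textup{(ii)} If $F$ satisfies \eqref{C}, then for every $r\ge1$,
\begin{equation}\label{id2}
(\bX^{(1)},\dots,\bX^{(r+1)})\eqd\Bigl(\bX^{(1)},\dots,\bX^{(r)},\bigvee\widetilde\bX\Bigr),
\end{equation}
and $(\bX^{(r)})_{r\ge1}$ is a Markov chain on the nondecreasing sequences in $[-\infty,\infty)$, with
\begin{equation}\label{kernel}
\bigl(\bX^{(r+1)}\,\big|\,\bX^{(1)},\dots,\bX^{(r)}\bigr)\eqd\Bigl(\bigvee\widetilde\bX\,\Big|\,\bX^{(r)}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
(i) The level $m_n$ is measurable with respect to $\mathcal F_{n-1}=\sigma(X_j,U_j:j<n)$, and $(X_n,U_n)$ is independent of $\mathcal F_{n-1}$. The two cases in the definition of $\widehat X_n$ therefore give
\begin{equation}\label{law}
P(\widehat X_n\le t\mid\mathcal F_{n-1})=\bigl[F(t)-F(t\wedge m_n)\bigr]+F(t\wedge m_n)=F(t).
\end{equation}
Since $\widehat X_1,\dots,\widehat X_{n-1}$ are $\mathcal F_{n-1}$-measurable, $\widehat\bX$ is iid with distribution function $F$.

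The sequences $\bX$ and $\widehat\bX$ have the same top list at every time. Indeed, the lists agree at time $0$. If they agree at time $n-1$, then either both receive the same value $X_n$, or both receive a value at most $m_n$ and stay as they are. Hence the two sides of \eqref{id1} are the images of $\bX$ and $\widehat\bX$ under the single map $\bx\mapsto(\bx,\bx^{(1)},\dots,\bx^{(r)})$. This proves (i).

(ii) By \eqref{rec} and \eqref{id1}, for every $F$,
\begin{equation}\label{id3}
(\bX^{(1)},\dots,\bX^{(r+1)})\eqd\Bigl(\bX^{(1)},\dots,\bX^{(r)},\bigvee\bW\Bigr),
\end{equation}
where $W_n=m_n\wedge\widehat X_n$ equals $m_n$ if $X_n>m_n$, and $V_n$ otherwise.

Comparing with \eqref{defs}, we see that $W_n\ne\widetilde X_n$ requires
\[
V_n<m_n=X_n^{(r)}<X_n.
\]
On this event $m_n$ is finite. At least $r$ of $X_1,\dots,X_{n-1}$ are $\ge m_n$ and at most $r-2$ are $>m_n$, so two of them equal $m_n$. Independent observations almost surely tie only at atoms. Thus, outside a null set, $m_n$ is an atom, with $F(m_n-)>0$ because $V_n<m_n$, and $F(m_n)<1$ because $X_n>m_n$. Condition \eqref{C} excludes this. So $\bW=\widetilde\bX$ a.s., and \eqref{id3} becomes \eqref{id2}.

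Finally, $\bigvee\widetilde\bX$ is a function of $\bX^{(r)}$ and $\bU$, and $\bU$ is independent of $(\bX^{(1)},\dots,\bX^{(r)})$. Hence \eqref{id2} gives \eqref{kernel} and the Markov property.
\end{proof}

\section{Distributions with Interior Atoms}\label{sec:atoms}

When there are ties, an observation can enter the top list without moving its last coordinate. For example, let $F$ be uniform on $\{0,1,2\}$ and let $r=2$. The event $\{X_1=X_2=1,\ X_3=2\}$ is determined by $\bX^{(1)}$ and $\bX^{(2)}$. On it $X_3^{(3)}=1$, whereas the third term of $\bigvee\widetilde\bX$ is $0$ with conditional probability $1/2$. So \eqref{id2} fails. The step in \cite{BMR} that overlooks this case is the equality marked ``definitions'' at the start of the proof of their Theorem 2.1, which replaces $\bigvee\bW$ by $\bigvee\widetilde\bX$.

The next result shows that no other choice of transition law would help.

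\begin{proposition}\label{prop:sharp}
Suppose that \eqref{C} fails, and let $r\ge2$. Then the conditional law of $\bX^{(r+1)}$ given $\bX^{(1)},\dots,\bX^{(r)}$ is not a function of $\bX^{(r)}$ alone. In particular \eqref{id2}, \eqref{kernel} and the Markov property all fail.
\end{proposition}

\begin{proof}
Let $a$ be an atom with $F(a-)>0$ and $F(a)<1$. Then
\[
E=\{X_1=\dots=X_r=a,\ X_{r+1}<a<X_{r+2}\}
\]
has positive probability and is contained in $A=\{X_{r+1}^{(r+1)}<a\}$. Put $\mathcal G=\sigma(\bX^{(1)},\dots,\bX^{(r)})$, and suppose that $P(A\mid\mathcal G)=g(\bX^{(r)})$ for some measurable $g$. The conditional probability of an event is a.s.\ positive on that event, so $g(\bX^{(r)})>0$ a.s.\ on $E$.

On the other hand,
\[
D=\{X_1=\dots=X_r=a<X_{r+1}\}=\{X_r^{(r)}=X_r^{(1)}=a<X_{r+1}^{(1)}\}
\]
belongs to $\mathcal G$ and is disjoint from $A$, so $g(\bX^{(r)})=0$ a.s.\ on $D$. Let $\bZ$ be $\bX$ with terms $r+1$ and $r+2$ interchanged. Then $\bZ\eqd\bX$, and on $E$ the sequence $\bZ$ satisfies the condition defining $D$. Hence $g(\bZ^{(r)})=0$ a.s.\ on $E$.

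But $\bZ^{(r)}=\bX^{(r)}$ on $E$: the two paths can differ only at time $r+1$, and there both equal $a$ because $r\ge2$. This is a contradiction.
\end{proof}

The information that $\bX^{(r)}$ lacks is supplied by the set of entry times
\[
J^{(r)}=\{n\ge1:X_n>X_{n-1}^{(r)}\}.
\]

\begin{corollary}\label{cor}
For every $F$, the pairs $(\bX^{(r)},J^{(r)})$, $r\ge1$, form a Markov chain.
\end{corollary}

\begin{proof}
By Section \ref{sec:not}, $J^{(r)}$ is the set of $n$ such that $X_n^{(k)}>X_{n-1}^{(k)}$ for some $k\le r$. So the first $r$ pairs generate $\sigma(\bX^{(1)},\dots,\bX^{(r)})$, and $J^{(r+1)}$ is a function of $J^{(r)}$ and $\bX^{(r+1)}$. Now use \eqref{id3}, in which $\bW$ is a function of $\bX^{(r)}$, $J^{(r)}$ and the independent sequence $\bU$.
\end{proof}

\section{The Markov Property in Continuous Time}\label{sec:cont}

Let $\Pi$ be an atomless measure of infinite mass on an interval $I=(\alpha,\beta)\subseteq\mathbb R$, with $\Pi(x,\beta)<\infty$ for all $x\in I$. Let $N$ be a Poisson random measure on $(0,\infty)\times I$ with mean measure $\Leb\times\Pi$. We say that a point $(s,x)$ has time $s$ and mark $x$. Almost surely no two points share a time or a mark. Let $Y^{(r)}(t)$ be the $r$th largest mark up to time $t$. The path $\bY^{(r)}$ is nondecreasing and right-continuous, with finitely many steps on each compact subset of $(0,\infty)$.

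In place of \eqref{law} we use the martingale characterization of Poisson random measures \cite[Theorem II.4.8]{JS}: an adapted point process on $(0,\infty)\times I$, with at most one point at each time and with compensator $\Leb\times\Pi$, is Poisson with that mean measure.

\begin{theorem}\label{thm:cont}
For $\Pi$ atomless and as above, $(\bY^{(r)})_{r\ge1}$ is a Markov chain in $D(0,\infty)$. More precisely, let $N'$ be an independent copy of $N$, and put
\begin{align*}
\widetilde Y(t)={}&\sup\{Y^{(r)}(s-):0<s\le t,\ Y^{(r)}(s)>Y^{(r)}(s-)\}\\
&\vee\sup\{x:(s,x)\in N',\ s\le t,\ x\le Y^{(r)}(s-)\}.
\end{align*}
Then $(\bY^{(1)},\dots,\bY^{(r+1)})\eqd(\bY^{(1)},\dots,\bY^{(r)},\widetilde\bY)$.
\end{theorem}

\begin{proof}
The set $B=\{(s,x):x>Y^{(r)}(s-)\}$ is predictable in the filtration generated by $N$ and $N'$. Let $\widehat N$ consist of the points of $N$ in $B$ and the points of $N'$ outside $B$. Its times are a.s.\ distinct, and its compensator is $(\mathbf 1_B+\mathbf 1_{B^c})\cdot(\Leb\times\Pi)=\Leb\times\Pi$. So $\widehat N\eqd N$.

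Each of the $r$ highest points of $N$ up to time $t$ was among the $r$ highest on arrival, and so lies in $B$. The points taken from $N'$ up to time $t$ have marks at most $Y^{(r)}(t)$. Hence the first $r$ paths of $\widehat N$ are $\bY^{(1)},\dots,\bY^{(r)}$.

The other points of $N$ in $B$ up to time $t$ are those which entered the top $r$ and were pushed out at some time $s\le t$. As marks are distinct, a point is pushed out exactly when $\bY^{(r)}$ jumps, and its mark is $Y^{(r)}(s-)$. Thus the $(r+1)$th path of $\widehat N$ is $\widetilde\bY$, which proves the identity in law. The Markov property follows because $\widetilde\bY$ is a function of $\bY^{(r)}$ and the independent measure $N'$.
\end{proof}

\section{Closing Remarks}

Theorem \ref{main} and Proposition \ref{prop:sharp} together show that the paths $\bX^{(r)}$ are Markov in $r$ if and only if \eqref{C} holds. The criterion for whole paths is thus the same as the criterion of \cite{ABGZ} for a single sample of size $n\ge3$. We have not treated mark measures with atoms in continuous time.

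\begin{thebibliography}{9}

\bibitem{ABGZ}
B.~C. Arnold, A.~Becker, U.~Gather, and H.~Zahedi.
\newblock On the Markov property of order statistics.
\newblock {\em J. Statist. Plann. Inference}, 9(2):147--154, 1984.

\bibitem{BMR}
B.~Buchmann, R.~Maller, and S.~I. Resnick.
\newblock Processes of $r$th largest.
\newblock arXiv:1607.08674, 2016. Journal version: {\em Extremes}, 21, 2018.

\bibitem{CT}
E.~Cramer and T.~H. Tran.
\newblock Generalized order statistics from arbitrary distributions and the Markov chain property.
\newblock {\em J. Statist. Plann. Inference}, 139(12):4064--4071, 2009.

\bibitem{Gn}
A.~V. Gnedin.
\newblock Corners and records of the Poisson process in quadrant.
\newblock arXiv:0709.1285, 2007.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
\newblock {\em Limit Theorems for Stochastic Processes}.
\newblock Springer, Berlin, second edition, 2003.

\bibitem{La}
R.~Labouriau.
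\newblock Markov properties of $k$-record processes via order statistics.
\newblock arXiv:2607.11283, 2026.

\bibitem{LPY}
G.~Last, G.~Peccati, and D.~Yogeshwaran.
\newblock Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees.
\newblock arXiv:2101.07180, 2021.

\bibitem{Ru}
L.~R\"uschendorf.
\newblock Two remarks on order statistics.
\newblock {\em J. Statist. Plann. Inference}, 11(1):71--74, 1985.

\end{thebibliography}
\end{document}
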